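# Query Lower Bounds for Learning Schrödinger Bridges to Log-Sobolev Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridge samplers draw from an unnormalized density by steering a Gaussian prior to it at minimal control cost. We show that this can require far more energy evaluations than sampling does. Consider targets on $\mathbb R^d$ whose smoothness and log-Sobolev constants are at most $\kappa$. Langevin Monte Carlo samples them with a number of gradient queries that is polynomial in $\kappa$ and nearly linear in $d$.

For every fixed noise level, all large $d$ and every $J\le d^{0.99}$, we prove that running the bridge forward from a given prior sample, to a small constant error per coordinate, takes more than $d^J$ queries in the worst case, already for $\kappa=(2J)^{O(1)}$. The bound is unconditional. It holds for adaptive randomized algorithms with unlimited computation, even if they may also request exact target samples. The hard targets are close to the prior in Wasserstein distance, yet an algorithm that reaches them within the budget must, on some of them, return a point nearly uncorrelated with its input. Conversely, for fixed $\kappa$, positive noise level and accuracy per coordinate, polynomially many queries suffice if computation is unlimited.

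## 1 Introduction

Let
$$
p_{\mathrm{target}}=\frac{\exp(-\mathcal E)}{\mathcal Z}
$$
be a density on $\mathbb R^d$ whose energy $\mathcal E$ and gradient $\nabla\mathcal E$ can be evaluated at chosen points. A Schrödinger bridge sampler learns the cheapest control that drives a diffusion from a Gaussian prior to $p_{\mathrm{target}}$, and then applies this control to fresh prior samples [1, 2].

Koshizuka, Blessing, Zimmer, Pokutta and Richter [1] learn the control by iterative proportional fitting (IPF) with a Kullback–Leibler trust region. Their convergence result assumes exact updates, and they leave the analysis of learned updates open. Behind that question lies a more basic one:

> If a target is easy to sample from energy evaluations, is its Schrödinger bridge easy to learn from them?

There is good reason to expect so. The standard conditions for efficient sampling without convexity are smoothness and a log-Sobolev inequality [3]. Under the same conditions, exact IPF converges geometrically at a rate independent of the dimension [4]. A trust region then divides the iteration into steps between nearby distributions, each of which looks learnable by importance sampling.

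We show that the answer is nevertheless negative, whatever the step sizes, losses or architectures. Our contributions are as follows.

1. For smooth log-Sobolev targets with constants $\kappa=(2J)^{O(1)}$, we prove that $d^J$ queries do not suffice to transport a given Gaussian sample substantially better than the independent coupling does. This holds for large $d$ and $J\le d^{0.99}$, on targets for which the optimal transport barely moves the sample (Theorem 3.1).
2. We deduce the same lower bound for running the Schrödinger bridge forward at any fixed noise level (Theorem 3.2). It extends to approximating the optimal control cost within any fixed factor at small noise (Corollary 3.3), and to the Gaussian denoising problem solved by other diffusion samplers (Corollary 3.4).
3. We show that a growing exponent is the right form of lower bound. For fixed $\kappa$, positive noise and accuracy per coordinate, the query complexity is polynomial in $d$ (Proposition 3.5).

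In particular, no learning method for the bridge has a query bound on this class of the form $f(\kappa)\,d^{O(1)}$, for any function $f$. When $\kappa$ is a sufficiently large power of $d$, sampling remains polynomial while the bridge needs more than $\exp(d^{0.99})$ queries.

### 1.1 Related work

Data-free bridge samplers include [1, 2]. The trust region of [1] builds on [5] and on the mirror descent view of IPF in [6]. Quantitative convergence of exact IPF for unbounded costs is established in [4]. These guarantees count exact half-bridge updates. They do not bound the number of energy evaluations needed to implement them.

Known obstructions for optimal transport include minimax bounds for estimation from samples [7] and #P-hardness of high-precision semi-discrete transport [8]. Our bound concerns constant error per coordinate and allows adaptive access to the density. Beigi, Etesami, Mahmoody and Najafi [9] also formulate transport as the task of mapping a given input in time polynomial in the dimension. They attain the Knothe–Rosenblatt cost for product sources, given a sequential sampler for the target. For the query complexity of sampling itself, see [10, 11].

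The closest negative results concern denoising and random optimization. Diffusion sampling meets phase transitions in spin glasses [12]. Posterior sampling is hard under cryptographic assumptions [13]. Montanari and Vu [14] exhibit distributions that are easy to sample but whose denoisers are intractable under a complexity conjecture. For optimizing spin glasses, sharp limits are known for Lipschitz algorithms [15]. To our knowledge, an unconditional separation between bridges and sampling under a dimension-free log-Sobolev inequality is new.

Several ingredients are borrowed. Filling space with a folded low-dimensional surface goes back to Shannon's discussion of nonlinear modulation [16], and Lemma A.4 is a second-moment version of soft covering [17]. Our counting bound is inspired by norm inequalities for coherent states [18], and its tensorization step is King's argument [19]. The stability estimate in our upper bound follows [4].

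## 2 Schrödinger bridges from energy queries

Throughout, $p_{\mathrm{prior}}=\mathcal N(0,I_d)$, the target is denoted by $\nu$, and $\tau=\sigma^2$. The Schrödinger bridge minimizes
$$
\mathrm{Cost}(u)=\frac12\,\mathbb E\int_0^1|u_t|^2\,\mathrm dt
$$
over adapted controls for which
$$
\mathrm dX_t=\sigma u_t\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad X_0\sim p_{\mathrm{prior}},\qquad X_1\sim\nu. \tag{1}
$$
The minimal cost is the minimum of $D_{\mathrm{KL}}(\pi\,|\,\pi^{\mathrm{ref}})$ over couplings $\pi$ of $p_{\mathrm{prior}}$ and $\nu$, where $\pi^{\mathrm{ref}}$ is the endpoint law for $u=0$ [20]. The endpoint law $\pi^\nu$ of the bridge maximizes
$$
\mathbb E_\pi\langle X,Y\rangle-\tau\,I_\pi(X;Y) \tag{2}
$$
over these couplings, where $I$ is mutual information. We use (2) to define $\pi^\nu$ for every $\nu$ with finite second moment. For $\sigma=0$ it gives the optimal transport plan.

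### 2.1 Targets and algorithms

For $\kappa\ge1$, let $\mathcal T(d,\kappa)$ consist of the measures $\nu\propto e^{-\mathcal E}$ with $\mathcal E\in C^2(\mathbb R^d)$,
$$
\sup_y\|\nabla^2\mathcal E(y)\|\le\kappa,\qquad |\nabla\mathcal E(0)|\le\kappa\sqrt d,
$$
that satisfy the log-Sobolev inequality
$$
D_{\mathrm{KL}}(\mu\,|\,\nu)\le\frac\kappa2\int\Big|\nabla\log\frac{\mathrm d\mu}{\mathrm d\nu}\Big|^2\mathrm d\mu\qquad\text{for all }\mu .
$$

A *query* returns either $(\mathcal E(y),\nabla\mathcal E(y))$ at a chosen point or a fresh exact sample from $\nu$. An *$N$-query algorithm* receives an input $X\in\mathbb R^d$, makes at most $N$ adaptive queries, and returns $Y\in\mathbb R^d$. It may use independent randomness and unlimited computation.

An *$N$-query control* is one for which training and the simulation of one trajectory of the SDE in (1) together use at most $N$ queries. It defines an $N$-query algorithm $X_0\mapsto X_1$. The control may evaluate the energy during simulation and need not be Markov.

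### 2.2 Sampling and exact IPF are fast

Let $\nu\in\mathcal T(d,\kappa)$. The log-Sobolev inequality gives $D_{\mathrm{KL}}(p_{\mathrm{prior}}|\nu)\le5\kappa^3d$. By [3, Theorem 1], the unadjusted Langevin algorithm started from the prior, with step size $h\le1/(4\kappa^3)$, has after $\ell$ steps a law $\mu_\ell$ with
$$
D_{\mathrm{KL}}(\mu_\ell\,|\,\nu)\le\big(5e^{-h\ell/\kappa}+8h\big)\kappa^3d. \tag{3}
$$
Thus $O(\kappa^4d\log(2\kappa d))$ queries give any fixed KL error. Moreover, $W_2^2(\mu,\nu)\le2\kappa D_{\mathrm{KL}}(\mu|\nu)$ [21], so a Wasserstein error $\delta\sqrt d$ takes a number of queries independent of $d$.

By [4, Proposition 1.5(ii)], exact IPF converges to $\pi^\nu$ in relative entropy at a geometric rate that depends only on $\kappa$ and $\sigma>0$.

## 3 Lower bounds for learned bridges

All proofs are in Appendix A. In the four statements below, $d\ge d_0$ and $1\le J\le d^{0.99}$ are arbitrary integers, and
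$$
\kappa=(2J)^C .
$$
The constants never depend on $d$ or $J$.

**Theorem 3.1 (Few queries force near-zero correlation).** *For every $\zeta\in(0,1)$ there are $\delta,C,d_0>0$ with the following property. For every $d^J$-query algorithm there is a target $\nu\in\mathcal T(d,\kappa)$ with*
$$
W_2(\nu,p_{\mathrm{prior}})\le\zeta\sqrt d
$$
*on which, for input $X\sim p_{\mathrm{prior}}$, the output satisfies*
$$
W_2(\operatorname{Law}Y,\nu)>\delta\sqrt d\qquad\text{or}\qquad\mathbb E\langle X,Y\rangle\le\zeta d .
$$

For this target, the optimal transport plan has $\mathbb E\langle X,Y\rangle\ge(1-\zeta)d$. Ignoring the input and returning an independent sample gives $0$. The algorithm therefore gains almost none of the available correlation.

**Theorem 3.2 (Query complexity of the bridge).** *For every $\sigma\ge0$ there are $c,C,d_0>0$ with the following property. For every $d^J$-query algorithm there is $\nu\in\mathcal T(d,\kappa)$ such that, for $X\sim p_{\mathrm{prior}}$, the law $\widehat\pi$ of $(X,Y)$ satisfies*
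$$
W_2(\widehat\pi,\pi^{\nu'})\ge c\sqrt d,\qquad
\mathrm{TV}(\widehat\pi,\pi^{\nu'})\ge c,\qquad
D_{\mathrm{KL}}(\pi^{\nu'}\,|\,\widehat\pi)\ge cd
$$
*for $\nu'=\nu$, and more generally for every $\nu'$ with $W_2(\nu',\nu)\le c\sqrt d$.*

By convexity and data processing, the last inequality also bounds the expected path space KL divergence from the bridge to a learned process.

The freedom in $\nu'$ matters for trust region IPF. Its exact iterates have densities of the form $f(X_0)g(X_1)$ with respect to the reference process [1], so each is the bridge to its own terminal law [6]. Theorem 3.2 therefore applies to every iterate whose terminal law is within $c\sqrt d$ of the target, for every schedule of radii.

**Corollary 3.3 (No constant-factor approximation at small noise).** *For every $K\ge1$ there are $\delta,\sigma_0,C,d_0>0$ such that the following holds for $0<\sigma\le\sigma_0$. For every $d^J$-query control there is $\nu\in\mathcal T(d,\kappa)$ on which either $W_2(\operatorname{Law}X_1,\nu)>\delta\sqrt d$, or the cost is at least $K$ times that of the Schrödinger bridge.*

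**Corollary 3.4 (Gaussian denoising).** *For every $\rho\in(0,1)$ there are $C,d_0>0$ with the following property. For every $d^J$-query algorithm there is $\nu\in\mathcal T(d,\kappa)$ such that, on input $X=\rho Y_0+\sqrt{1-\rho^2}\,G$ with independent $Y_0\sim\nu$ and $G\sim\mathcal N(0,I_d)$,*
$$
\mathrm{TV}\big(\operatorname{Law}(X,Y),\operatorname{Law}(X,Y_0)\big)\ge\tfrac12 .
$$

Up to scaling, $(X,Y_0)$ is the pair $(X_t,X_1)$ in the ideal processes of the path integral sampler [22] and the time-reversed diffusion sampler [23]. A Markov control for either process that is accurate in total variation would give a denoising sampler by starting it at time $t$. The same targets are thus hard for these methods.

### 3.1 The hard targets

Write $y=(a,b)\in\mathbb R^n\times\mathbb R^m$, where $n$ is a small fraction of $d=n+m$. Up to a cutoff far from the origin, the target is the law of
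$$
\big(A,\;F(A)+\delta Z\big),
$$
where $A$ and $Z$ are standard Gaussian vectors and $F:\mathbb R^n\to\mathbb R^m$ is one realization of a smooth Gaussian field. As a Lipschitz image of a Gaussian, this law satisfies a log-Sobolev inequality.

The field oscillates enough for $F(A)$ to be close to a standard Gaussian in $W_2$. To transport a given $x$ cheaply, however, an algorithm must find a point near the range of $F$ that is aligned with the last $m$ coordinates of $x$.

Each query reveals at most $n+1$ linear measurements of each component of $F$. The main estimate, Lemma A.2, says that any $d^{2J}$ such measurements substantially reduce the variance of $F(a)$ at only $e^{\eta d}$ points of a fine grid, where $\eta$ is a small constant. A martingale chaining argument shows that none of these points gives a value aligned with $x$, even though they are selected adaptively. At all other grid points, $F(a)$ is too uncertain to be guessed.

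### 3.2 A polynomial upper bound for fixed constants

**Proposition 3.5 (Polynomial query complexity).** *For every $\kappa\ge1$, $\sigma>0$ and $\delta>0$ there is $K<\infty$ such that, in every dimension $d$, some $(2d)^K$-query algorithm satisfies $W_2(\operatorname{Law}(X,Y),\pi^\nu)\le\delta\sqrt d$ for $X\sim p_{\mathrm{prior}}$ and all $\nu\in\mathcal T(d,\kappa)$. It uses only gradient queries. No bound on its running time is asserted.*

For fixed positive noise and small fixed accuracy, the optimal exponent of $d$ is therefore finite for each $\kappa$, and it grows at least as a positive power of $\kappa$. For sampling to the same accuracy, the exponent is zero by (3).

## 4 Conclusion and limitations

Smoothness and a log-Sobolev inequality make both Langevin sampling and exact IPF fast. They do not give a comparable bound for learning the bridge. Any such guarantee for learned IPF updates must use further structure of the target, or must concern the terminal law alone.

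Our bounds are worst-case statements about non-log-concave targets, and the constants are far from practical values. They apply to transport from a supplied starting point, which is how a learned control is used. They do not cover algorithms that generate the endpoint first and choose the starting point afterwards. The exact growth of the exponent in $\kappa$ remains open, as does the running time for fixed $\kappa$.

## A Proofs and additional propositions

### A.1 Notation and parameters

Norms of derivatives are operator norms over unit vectors. For a random vector, $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$. For a positive semidefinite matrix, $\|M\|_{S_p}=(\operatorname{tr}M^p)^{1/p}$. In this appendix $C$ denotes an absolute constant. We split vectors as $y=(y_a,y_b)\in\mathbb R^n\times\mathbb R^m$.

Fix $\zeta\in(0,1)$ and set
$$
\omega=\frac\zeta{14},\qquad r=\frac{\omega^{18}}9,\qquad\delta=\frac{r\omega^2}6,\qquad\theta=\frac{\omega^2}{27\log(1/\omega)},
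$$
$$
k=(2J)^{C_0},\quad n=\Big\lceil\frac{8d\log(1/\omega)}{\log k}\Big\rceil,\quad m=d-n,\quad\lambda=\frac kn,\quad Q=k^{1/2+\theta}.
$$
We first choose $C_0\ge1/\theta$ large in terms of $\zeta$, and then $d_0$ large in terms of $\zeta$ and $C_0$. Thus $k\ge2^{C_0}$ exceeds any prescribed function of $\zeta$, while $J\le k^\theta$ and $k\le(2d)^{C_0}$. Inequalities that hold for such choices are used without further comment. In particular,
$$
\omega^{-8d}\le k^n\le\omega^{-9d},\qquad \frac d{\log k}\le n\le\omega^{10}d. \tag{4}
$$
The lower bounds will hold with $\kappa=k^4$.

A ball of radius $s\sqrt j$ in $\mathbb R^j$ has volume at most $(2\pi es^2)^{j/2}$. Hence the grid
$$
\Gamma=\{a\in Q^{-1}\mathbb Z^n:\ |a|\le3\sqrt n\}
$$
has at most $(17Q)^n\le k^n$ points.

Define unit vectors
$$
e(t)=\exp(-\lambda t^2/2)\Big(\frac{(\sqrt\lambda\,t)^j}{\sqrt{j!}}\Big)_{j\ge0}\in\ell^2,\qquad v(a)=e(a_1)\otimes\dots\otimes e(a_n).
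$$
They satisfy $\langle v(a),v(a')\rangle=\exp(-\lambda|a-a'|^2/2)$. With independent standard Gaussians $g_{l,\alpha}$, put
$$
F_l(a)=\sum_\alpha g_{l,\alpha}v_\alpha(a),\qquad l=1,\dots,m.
$$
The field $F$ is almost surely smooth. The vectors $F(a)$ and $\partial_iF(a)$ are the linear measurements of $(g_{l,\alpha})$ in the directions $v(a)$ and $\partial_iv(a)$.

### A.2 Auxiliary results

**Lemma A.1 (Tensorization, after [19]).** *Let $(e_t)_{t\in\Theta}$ be finitely many vectors in a Euclidean space $U$, and let $p,q>1$. Suppose that*
$$
\sum_t\langle e_t,Me_t\rangle^q\le L\|M\|_{S_p}^q\qquad\text{for all }M\succeq0\text{ on }U. \tag{5}
$$
*Then the vectors $e_{t_1}\otimes\dots\otimes e_{t_n}$ satisfy (5) on $U^{\otimes n}$ with constant $L^n$.*

*Proof.* For $M\succeq0$ on $U\otimes U'$, put $M_t=(e_t\otimes I)^\top M(e_t\otimes I)$. By induction it suffices to show
$$
\sum_t\|M_t\|_{S_p}^q\le L\|M\|_{S_p}^q. \tag{6}
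$$
Let $p',q'$ be the conjugate exponents. Choose $D_t\succeq0$ with $\|D_t\|_{S_{p'}}=1$ and $\operatorname{tr}(M_tD_t)=\|M_t\|_{S_p}$, and let $D=\bigoplus_tD_t$. For weights $w_t\ge0$ with $\sum_tw_t^{q'}=1$, let $V$ have columns $\sqrt{w_t}\,e_t$. By (5) and duality, $\|VV^\top\|_{S_{p'}}\le L^{1/q}$.

The matrix $B=(V\otimes I)D(V\otimes I)^\top$ has the same nonzero eigenvalues as $D^{1/2}(V^\top V\otimes I)D^{1/2}$. The Lieb–Thirring inequality [24] states that $\operatorname{tr}(D^{1/2}SD^{1/2})^s\le\operatorname{tr}(D^sS^s)$ for $D,S\succeq0$ and $s\ge1$. It gives
$$
\operatorname{tr}B^{p'}\le\sum_t\big((V^\top V)^{p'}\big)_{tt}\operatorname{tr}D_t^{p'}=\operatorname{tr}(VV^\top)^{p'}.
$$
Therefore $\sum_tw_t\|M_t\|_{S_p}=\operatorname{tr}(MB)\le L^{1/q}\|M\|_{S_p}$. Maximizing over $w$ proves (6). ∎

**Lemma A.2 (A small subspace sees few grid points).** *If $\Pi$ is an orthogonal projection of rank at most $d^{2J}$ and $0<s\le1$, then*
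$$
\#\{a\in\Gamma:\ |\Pi v(a)|^2\ge s\}\le s^{-n}\exp(\omega^2d).
$$

*Proof.* Put $q=n/J$ and $p=\frac12\log_2q$. By (4), $q\ge d^{0.009}$ and $p\ge(\log d)/200>1$. Let $\Theta=Q^{-1}\mathbb Z\cap[-3\sqrt n,3\sqrt n]$, whose size is polynomial in $d$. Let $U$ be the span of the vectors $e(t)$, $t\in\Theta$.

**Part 1: One coordinate.** We verify (5) with $L=k^{2\theta}$. Let $\|M\|_{S_p}=1$, and let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $M$.

If $\mu_2>\mu_1/2$, then $\mu_1^p(1+2^{-p})\le1$. The sum in (5) is then at most
$$
|\Theta|\,\mu_1^q\le|\Theta|\exp(-\sqrt q/\log_2q)\le1.
$$

If $\mu_2\le\mu_1/2$, let $z$ be a top unit eigenvector and put $\Delta(t)=1-\langle z,e(t)\rangle^2$. Then
$$
\langle e(t),Me(t)\rangle\le1-\Delta(t)/2\le\exp(-\Delta(t)/2).
$$
Let $t_0$ minimize $\Delta$ on $\Theta$. For unit vectors, $1-\langle z,z'\rangle^2=\frac12\|zz^\top-z'z'^\top\|_{\mathrm F}^2$. The triangle inequality thus gives
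$$
4\Delta(t)\ge1-\exp(-\lambda(t-t_0)^2)\ge\tfrac12\min\{1,\lambda(t-t_0)^2\}.
$$
Since $q\lambda=k/J\ge k^{1-\theta}$, the sum in (5) is at most
$$
|\Theta|\exp(-q/16)+\sum_{j\in\mathbb Z}\exp\Big(-\frac{q\lambda j^2}{16Q^2}\Big)\le2+\frac{8Q}{\sqrt{q\lambda}}\le k^{2\theta}.
$$

**Part 2: All coordinates.** Let $M$ be the compression of $\Pi$ to $U^{\otimes n}$. Then $0\preceq M\preceq I$ and $\operatorname{tr}M\le d^{2J}$, so
$$
\|M\|_{S_p}^q\le d^{2Jq/p}\le\exp(400n)\le k^{\theta n}.
$$
Lemma A.1 and (4) give
$$
\sum_{a\in\Gamma}|\Pi v(a)|^{2q}\le k^{3\theta n}\le\omega^{-27\theta d}=\exp(\omega^2d).
$$
Each counted point contributes at least $s^q\ge s^n$. ∎

**Lemma A.3 (Regularity).** *There is $C_1$, depending only on $\zeta$, such that the event*
$$
\mathcal G_0=\Big\{\sup_{|a|\le2k\sqrt d}\|D^jF(a)\|\le C_1\lambda^{j/2}\sqrt d\ \text{ for }j=0,1,2\Big\}
$$
*has probability at least $3/4$.*

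*Proof.* The covariance of $F_l$ is the characteristic function of $\xi\sim\mathcal N(0,\lambda I_n)$. For unit vectors $w_i$ and $j\le3$, this gives
$$
|D^jv(a)[w_1,\dots,w_j]|^2=\mathbb E\prod_i\langle\xi,w_i\rangle^2\le15\lambda^j.
$$
For $j\le2$, consider the Gaussian process $\lambda^{-j/2}\langle z,D^jF(a)[w_1,\dots,w_j]\rangle$, indexed by $|a|\le2k\sqrt d$ and unit vectors $z,w_i$. Its variance is bounded by an absolute constant. Its canonical distance is at most
$$
C\Big(\sqrt\lambda\,|a-a'|+|z-z'|+\sum_i|w_i-w_i'|\Big).
$$
Since $\lambda d\le k\log k$, its covering number at scale $s\le1$ is at most $(Ck^2/s)^n(C/s)^{2d}$. Dudley's entropy bound shows that its expected supremum is at most $C\sqrt{d+n\log k}$. Now apply (4) and Markov's inequality. ∎

**Lemma A.4 (Soft covering).** *Let $\alpha^2\le1-\omega^2$. Let $\mu_F$ be the law, given $F$, of $\alpha F(A)+\sqrt{1-\alpha^2}\,Z$, where $A$ and $Z$ are independent standard Gaussian vectors. Then*
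$$
\mathbb E\,D_{\mathrm{KL}}(\mu_F\,|\,\mathcal N(0,I_m))\le\omega^{10}d.
$$

*Proof.* Let $\phi$ be the standard normal density, and let $\phi_s$ be the bivariate normal density with unit variances and correlation $s$. A Gaussian integral gives
$$
\int\frac{\phi_s(b,b)}{\phi(b)}\,\mathrm db=\frac1{1-s}.
$$
Let $A'$ be an independent copy of $A$. By $D_{\mathrm{KL}}\le\log(1+\chi^2)$ and Jensen's inequality, the expectation in the statement is at most
$$
\log\mathbb E\Big[\big(1-\alpha^2e^{-\lambda|A-A'|^2/2}\big)^{-m}\Big].
$$
The integrand never exceeds $\omega^{-2d}$. By the volume bound, the event $|A-A'|^2\le nk^{-2/3}$ has probability at most
$$
(e/2)^{n/2}k^{-n/3}\le k^{-n/4}\le\omega^{2d}.
$$
Off this event, the integrand is at most $(1-s_0)^{-d}$ with $s_0=\exp(-k^{1/3}/2)$. The logarithm is therefore at most $\log2+2s_0d\le\omega^{10}d$. ∎

### A.3 Construction of the targets

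Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $y=(a,b)$, put
$$
\chi(y)=\chi_0\Big(\frac{|y|}{k\sqrt d}\Big),\qquad f(y)=\chi(y)F(a),\qquad\Psi(y)=(a,\,b-f(y)).
$$

**Proposition A.5 (Properties of the targets).** *On $\mathcal G_0$, the map $\Psi$ is a diffeomorphism, and the law $\nu_F$ of $\widetilde Y=\Psi^{-1}(A,\delta Z)$ belongs to $\mathcal T(d,k^4)$. Its density is $(2\pi)^{-d/2}\delta^{-m}e^{-\mathcal E}$, where*
$$
\mathcal E(y)=\frac{|a|^2}2+\frac{|b-f(y)|^2}{2\delta^2}-\log\big(1-\langle\nabla_b\chi(y),F(a)\rangle\big). \tag{7}
$$
*On the event $\Omega=\{|A|\le2\sqrt n,\ |Z|\le2\sqrt d\}$, which has probability at least $1-2e^{-n/2}$,*
$$
\widetilde Y=(A,F(A)+\delta Z),\qquad\operatorname{dist}(\widetilde Y_b,F(\Gamma))\le3\delta\sqrt d. \tag{8}
$$
*Finally, $\mathcal G=\mathcal G_0\cap\{W_2(\nu_F,p_{\mathrm{prior}})\le10\omega\sqrt d\}$ has probability at least $1/2$.*

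*Proof.* **Part 1: Smoothness and isoperimetry.** We have $\|D^j\chi\|\le C(k\sqrt d)^{-j}$ for $j\le3$, and $\lambda d\le k\log k$. On $\mathcal G_0$ this gives, everywhere,
$$
|f|\le C_1\sqrt d,\qquad|\nabla\chi||F|\le\tfrac12,\qquad\|Df\|\le k,\qquad\|D^2f\|\le k^2/\sqrt d .
$$
For fixed $a$, the map $b\mapsto f(a,b)$ is a $\frac12$-contraction, so $\Psi$ is a diffeomorphism. Writing $z=b-f(a,b)$, increments satisfy $|\Delta b|\le2|\Delta z|+2k|\Delta a|$. Hence $\widetilde Y$ is a $3k$-Lipschitz function of $(A,Z)$. The Gaussian log-Sobolev inequality transfers to $\nu_F$ with constant $9k^2$.

The Jacobian determinant of $\Psi$ is $1-g$, where $g=\langle\nabla_b\chi,F\rangle$. This proves (7). The product rule gives $|g|\le\frac12$, $|\nabla g|\le C$ and $\|\nabla^2g\|\le Ck$. On the support of $f$ we have $|b-f|\le3k\sqrt d$. Therefore
$$
\|\nabla^2\mathcal E\|\le1+\delta^{-2}\big((1+k)^2+3k^3\big)+Ck\le k^4.
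$$
Also $|\nabla\mathcal E(0)|\le\delta^{-2}(1+k)C_1\sqrt d\le k^4\sqrt d$.

**Part 2: Proximity to the grid values.** The probability bound for $\Omega$ is Gaussian concentration. On $\Omega$, the point $(A,F(A)+\delta Z)$ has norm at most $(4+C_1)\sqrt d\le k\sqrt d$. Thus $\chi=1$ there, and this point equals $\widetilde Y$. Rounding $A$ to $\Gamma$ changes $F(A)$ by at most
$$
C_1\sqrt{\lambda d}\cdot\sqrt n/Q=C_1k^{-\theta}\sqrt d\le\delta\sqrt d .
$$
This proves (8).

**Part 3: Proximity to the prior.** Couple $A$ with an independent Gaussian vector, at an $L^2$ cost of $\sqrt{2n}\le\omega\sqrt d$. For the last $m$ coordinates, compare $\widetilde Y_b$ successively with $F(A)$, with $\sqrt{1-\omega^2}F(A)+\omega Z$, and with $\mathcal N(0,I_m)$.

Averaged over $F$ on $\mathcal G_0$, these three $L^2$ costs are at most $2\delta\sqrt d$, $2\omega\sqrt d$ and $\omega\sqrt d$. The first bound uses $|\widetilde Y_b-F(A)|\le\delta|Z|+|F(A)|1_{\Omega^c}$. The last uses Lemma A.4 and Talagrand's inequality $W_2^2\le2D_{\mathrm{KL}}$. Hence
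$$
\mathbb E\big[1_{\mathcal G_0}W_2^2(\nu_F,p_{\mathrm{prior}})\big]\le25\omega^2d .
$$
Markov's inequality gives $\mathbb P(\mathcal G)\ge\frac34-\frac14$. ∎

### A.4 What adaptive queries can find

By (7), an energy and gradient query is determined by $F(a)$ and $DF(a)$. An exact sample is determined by fresh $(A,Z)$ and $F(A)$. We may therefore run any $d^J$-query algorithm for every realization of $F$, using at most $R=d^{2J}$ linear measurements. If a formula is undefined outside $\mathcal G_0$, the oracle answers $0$.

Define
$$
H_F=\Big\{(x,y):\ \operatorname{dist}(y_b,F(\Gamma))\le r\sqrt d,\quad\langle x_b,y_b\rangle>8\omega\sqrt d\,|x_b|\Big\}.
$$

**Proposition A.6 (Aligned points are hard to find).** *For every $d^J$-query algorithm and every fixed input $x$,*
$$
\mathbb P\big((x,Y)\in H_F\big)\le3e^{-\omega^2d},
$$
*where the probability is over $F$ and the algorithm.*

*Proof.* We may assume $x_b\ne0$, and we put $\hat x=x_b/|x_b|$. Condition on all randomness other than $F$.

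Pad the algorithm's measurements with zeros to length $R$, and then append the measurements $v(a)$, $a\in\Gamma$. Apply Gram–Schmidt to obtain directions $w_i$, with $w_i=0$ for a redundant measurement. Let $\xi_i\in\mathbb R^m$ be the responses, and let $\mathcal F_i$ be the σ-field generated by $\xi_1,\dots,\xi_i$.

Each $w_i$ is $\mathcal F_{i-1}$-measurable. By successive Gaussian conditioning, $\xi_i$ has conditional law $\mathcal N(0,|w_i|^2I_m)$ given $\mathcal F_{i-1}$. The output is $\mathcal F_R$-measurable. For $a\in\Gamma$ we have
$$
F(a)=\sum_i\langle w_i,v(a)\rangle\,\xi_i .
$$
Put $h_i(a)=\sum_{l\le i}\langle w_l,v(a)\rangle^2\le1$, and call $a$ *exposed* if $h_R(a)>1/4$.

**Part 1: Unexposed values cannot be guessed.** Given $\mathcal F_R$, an unexposed $F(a)$ is Gaussian with covariance at least $\frac34I_m$. By the volume bound and $d\le2m$, it lies within $r\sqrt d$ of $Y_b$ with conditional probability at most
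$$
\Big(\frac{4er^2d}{3m}\Big)^{m/2}\le(3r)^m.
$$
Since $|\Gamma|\le\omega^{-18m}$, the probability that this happens for some unexposed point is at most $3^{-m}\le e^{-\omega^2d}$.

**Part 2: Exposed values are not aligned with the input.** For $j\ge0$, define
$$
S_j(a)=\sum_i1\{4^{-j-1}<h_i(a)\le4^{-j}\}\,\langle w_i,v(a)\rangle\langle\hat x,\xi_i\rangle .
$$
Then $\langle\hat x,F(a)\rangle=\sum_jS_j(a)$. The coefficients of $\langle\hat x,\xi_i\rangle$ in $S_j(a)$ are predictable, and their squares sum to at most $4^{-j}$.

Let $T_j(a)$ be the first $i$ with $h_i(a)>4^{-j-1}$. The event $\{T_j(a)=i\}$ belongs to $\mathcal F_{i-1}$, and $S_j(a)$ has no terms before $T_j(a)$. Apply the Gaussian exponential martingale bound conditionally on each of these events. For $s>0$, this gives
$$
\mathbb P\big(T_j(a)\le R,\ S_j(a)>2^{-j}s\big)\le e^{-s^2/2}\,\mathbb P(T_j(a)\le R).
$$
Lemma A.2 holds for every realization of the span of $w_1,\dots,w_R$. Therefore
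$$
\sum_{a\in\Gamma}\mathbb P(T_j(a)\le R)\le4^{(j+1)n}e^{\omega^2d}\le e^{(j+2)\omega^2d}.
$$
Take $s^2=(4j+6)\omega^2d$ and sum over $a$ and $j$. The total probability of these exceptional events is at most $2e^{-\omega^2d}$.

An exposed point has $T_j(a)\le R$ for all $j$. Outside the exceptional events, every exposed point therefore satisfies
$$
\langle\hat x,F(a)\rangle\le\omega\sqrt d\sum_{j\ge0}2^{-j}\sqrt{4j+6}\le7\omega\sqrt d .
$$

**Part 3: Conclusion.** Outside the exceptional events of both parts, any grid value within $r\sqrt d$ of $Y_b$ comes from an exposed point. If there is such a value, then $\langle\hat x,Y_b\rangle\le(7\omega+r)\sqrt d\le8\omega\sqrt d$. In either case $(x,Y)\notin H_F$. ∎

**Lemma A.7 (Correlated couplings must visit $H_F$).** *Let $F\in\mathcal G$. Let $(X,Y)$ be any pair with $X\sim p_{\mathrm{prior}}$, $W_2(\operatorname{Law}Y,\nu_F)\le\delta\sqrt d$ and $\mathbb P((X,Y)\in H_F)\le\omega^4/2$. Then $\mathbb E\langle X,Y\rangle\le\zeta d$.*

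*Proof.* Couple $Y$ optimally with $\widetilde Y$. By (8), the inequality $3\delta\le r/2$ and Markov's inequality,
$$
\mathbb P\big(\operatorname{dist}(Y_b,F(\Gamma))>r\sqrt d\big)\le2e^{-n/2}+4\delta^2/r^2\le\omega^4/2 .
$$
Hence $\langle X_b,Y_b\rangle\le8\omega\sqrt d\,|X_b|$ outside an event of probability at most $\omega^4$. Also $\|Y\|_2\le(1+10\omega+\delta)\sqrt d\le2\sqrt d$ and $\|X\|_4\le2\sqrt d$. Hölder's inequality gives
$$
\mathbb E\langle X,Y\rangle\le\sqrt n\,\|Y\|_2+8\omega d+\omega\|X\|_4\|Y\|_2\le14\omega d.\qquad∎
$$

### A.5 Proofs of the lower bounds

We use the following consequence of data processing, valid for any event $H$:
$$
D_{\mathrm{KL}}(P\,|\,P')\ge P(H)\log\frac1{P'(H)}-\log2. \tag{9}
$$

*Proof of Theorem 3.1.* Integrate Proposition A.6 over $x\sim p_{\mathrm{prior}}$. Since $\mathbb P(\mathcal G)\ge1/2$, there is $F\in\mathcal G$ for which the law $\widehat\pi$ of $(X,Y)$ satisfies
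$$
\widehat\pi(H_F)\le6e^{-\omega^2d}\le\omega^4/4. \tag{10}
$$
Take $\nu=\nu_F$, and apply Proposition A.5 and Lemma A.7. ∎

*Proof of Theorem 3.2.* Put $\zeta=1/(32(1+\tau))$ and $c=\delta/2$. Choose $\nu=\nu_F$ as in (10), and let $W_2(\nu',\nu)\le c\sqrt d$.

An optimal transport coupling $(X^\circ,Y^\circ)$ of $p_{\mathrm{prior}}$ and $\nu'$ has $\mathbb E\langle X^\circ,Y^\circ\rangle\ge(1-\zeta-c)d\ge d/2$. With an independent standard Gaussian $G$, define
$$
X^\rho=\rho X^\circ+\sqrt{1-\rho^2}\,G,\qquad\text{so that}\qquad I(X^\rho;Y^\circ)\le-\frac d2\log(1-\rho^2). \tag{11}
$$
Use $(X^\rho,Y^\circ)$ as a competitor in (2), with $\rho=1/(4(1+\tau))$. This gives
$$
\mathbb E_{\pi^{\nu'}}\langle X,Y\rangle\ge\rho d/2-\tau\rho^2d\ge\rho d/4=2\zeta d. \tag{12}
$$
By Lemma A.7, $\pi^{\nu'}(H_F)>\omega^4/2$. Together with (9) and (10), this yields
$$
\mathrm{TV}(\widehat\pi,\pi^{\nu'})\ge\omega^4/4\ge c,\qquad D_{\mathrm{KL}}(\pi^{\nu'}|\widehat\pi)\ge\omega^6d/4\ge cd .
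$$

Suppose finally that $W_2(\widehat\pi,\pi^{\nu'})\le c\sqrt d$. Then $W_2(\operatorname{Law}Y,\nu)\le\delta\sqrt d$, and Lemma A.7 gives $\mathbb E_{\widehat\pi}\langle X,Y\rangle\le\zeta d$. By Cauchy–Schwarz, the expectations of $\langle X,Y\rangle$ under $\widehat\pi$ and $\pi^{\nu'}$ differ by at most $3cd<\zeta d$. This contradicts (12). ∎

*Proof of Corollary 3.3.* Choose $\zeta$ with $(1-\zeta)^2\ge4K\zeta^2$, and take the target $\nu_F$ from the proof of Theorem 3.1. Suppose that the control has finite cost and that its terminal law is within $\delta\sqrt d$ of $\nu_F$. Then
$$
\sigma\,\mathbb E\Big\langle X_0,\int_0^1u_t\,\mathrm dt\Big\rangle=\mathbb E\langle X_0,X_1\rangle-d\le-(1-\zeta)d .
$$
By Cauchy–Schwarz, $\mathrm{Cost}(u)\ge(1-\zeta)^2d/(2\tau)$.

To bound the optimal cost, use the coupling (11) with $\nu'=\nu_F$ and $1-\rho^2=\tau<1$. It satisfies $\mathbb E|X^\rho-Y^\circ|^2\le2\zeta^2d+4\tau d$. By (7), the density $p_F$ of $\nu_F$ is at most $\frac32(2\pi)^{-d/2}\delta^{-d}$. The divergence of this coupling from $\pi^{\mathrm{ref}}$ is therefore
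$$
\frac{\mathbb E|X^\rho-Y^\circ|^2}{2\tau}+\frac d2\log(2\pi\tau)+I(X^\rho;Y^\circ)+\mathbb E\log p_F(Y^\circ)\le\frac{\zeta^2d}\tau+d\Big(2+\log\frac2\delta\Big).
$$
For $\tau\le\sigma_0^2:=\zeta^2/(2+\log(2/\delta))$, this is at most $2\zeta^2d/\tau$. The ratio of the two costs is at least $K$. ∎

*Proof of Corollary 3.4.* Take $\zeta=\min\{\rho,1-\rho^2\}$. First form the input $X$ from $Y_0=(A,F(A)+\delta Z)$, which is defined for every $F$. Let $P$ be the law of $(F,X)$. Let $P'$ be the law under which $X$ is independent of $F$ and has distribution
$$
\mathcal N(0,I_n)\otimes\mathcal N\big(0,(1+\rho^2\delta^2)I_m\big).
$$
Apply Lemma A.4 to the rescaled vector $X_b$, with $\alpha^2=\rho^2/(1+\rho^2\delta^2)$. For $X_a$, condition additionally on $A$ and use convexity of KL. The chain rule gives
$$
D_{\mathrm{KL}}(P|P')\le\omega^{10}d-\frac n2\log(1-\rho^2)\le\omega^9d .
$$
Under $P'$, the algorithm's pair lies in $H_F$ with probability at most $3e^{-\omega^2d}$, by Proposition A.6. By (9), the probability under $P$ is at most $\omega$.

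Now condition on $\mathcal G$ and replace $Y_0$ by $\widetilde Y$, which changes nothing on $\Omega$. The probability that $(X,Y)\in H_F$ is then at most $2\omega+2e^{-n/2}\le1/4$.

For the true pair under $P$, the coordinate pairs of $(X_b,(Y_0)_b)$ are independent and identically distributed Gaussians. By the law of large numbers,
$$
\langle X_b,(Y_0)_b\rangle\ge0.9\rho\sqrt d\,|X_b|>8\omega\sqrt d\,|X_b|
$$
with probability tending to one, uniformly in $J$. Together with (8), this shows that $(X,\widetilde Y)\in H_F$ with probability at least $3/4$ given $\mathcal G$. The two probabilities thus differ by at least $1/2$ for some $F\in\mathcal G$. ∎

### A.6 Proof of Proposition 3.5

The parameters of Section A.1 play no role here. Put $\eta=\delta/(3(1+2/\tau))$.

**Part 1: Learning the target.** By (3), a number $\ell$ of Langevin steps independent of $d$ produces a law within $\eta\sqrt d$ of $\nu$ in $W_2$. Write the output as $\Phi(\xi)$, where $\xi\in\mathbb R^{(\ell+1)d}$ collects the Gaussian inputs. For some $M$ depending only on $\kappa$ and $\eta$, the map $\Phi$ is $M$-Lipschitz and $\|\Phi(\xi)\|_4\le M\sqrt d$.

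Since $\|D\Phi\|_{\mathrm F}^2\le M^2d$, truncating the Hermite expansion of $\Phi$ at degree $j=\lceil M^2/\eta^2\rceil$ causes a squared $L^2$ error of at most $\eta^2d$. There are at most $B=((\ell+1)d+1)^j$ remaining coefficients.

Estimate these coefficients by empirical averages over $N$ independent Langevin runs. By Gaussian hypercontractivity, each normalized Hermite polynomial involved has squared $L^4$ norm at most $3^j$. The expected squared estimation error is therefore at most $3^jBM^2d/N$.

Take $N=\lceil3^jBM^2/\eta^2\rceil$. The number $\ell N$ of queries is at most $(2d)^K$ for a suitable $K$. The Gaussian image $\widehat\nu$ under the estimated polynomial satisfies $\mathbb EW_2^2(\widehat\nu,\nu)\le9\eta^2d$.

**Part 2: Stability of the bridge.** By [25, Theorem 4.2], the conditional law of $X$ given $Y=y$ under $\pi^\nu$ is
$$
K_y(\mathrm dx)\propto e^{\langle x,y\rangle/\tau-\varphi(x)}\,p_{\mathrm{prior}}(\mathrm dx).
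$$
Here $\varphi\in L^1(p_{\mathrm{prior}})$ is a log-Laplace transform and hence convex. Thus $K_y$ is $1$-strongly log-concave for every $y$, and its covariance is at most $I$. Its log-normalizer therefore has Hessian between $0$ and $\tau^{-2}I$. With Talagrand's inequality, this gives
$$
\tfrac12W_2^2(K_y,K_{y'})\le D_{\mathrm{KL}}(K_y|K_{y'})\le\frac{|y-y'|^2}{2\tau^2}. \tag{13}
$$

On couplings $\pi$ of $p_{\mathrm{prior}}$ and $\widehat\nu$, consider
$$
\mathcal L(\pi)=\int D_{\mathrm{KL}}(\pi(\cdot|y)\,|\,K_y)\,\widehat\nu(\mathrm dy).
$$
It equals $I_\pi(X;Y)-\mathbb E_\pi\langle X,Y\rangle/\tau$ plus a finite constant, so $\pi^{\widehat\nu}$ minimizes it.

Let $w=W_2(\nu,\widehat\nu)$. Couple $Y\sim\nu$ and $\widehat Y\sim\widehat\nu$ optimally, and draw $X\sim K_Y$. Using $(X,\widehat Y)$ as a competitor, convexity and (13) give $\mathcal L(\pi^{\widehat\nu})\le w^2/(2\tau^2)$.

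By Talagrand's inequality, $\pi^{\widehat\nu}$ is within $w/\tau$ of $K_y(\mathrm dx)\widehat\nu(\mathrm dy)$ in $W_2$. By (13), the latter measure is within $(1+1/\tau)w$ of $\pi^\nu$. Hence
$$
W_2(\pi^{\widehat\nu},\pi^\nu)\le(1+2/\tau)\,W_2(\widehat\nu,\nu).
$$

The algorithm constructs $\widehat\nu$ independently of its input and returns $Y\sim\pi^{\widehat\nu}(\cdot\,|\,X)$, which needs no further queries. By convexity of $W_2^2$, its error is at most $3(1+2/\tau)\eta\sqrt d=\delta\sqrt d$. ∎
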